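# Feasible rounding with reduced safety margins: matching complexity bounds in ℓ_p-norms

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible rounding approach of Neumann, Stein and Sudermann-Merx tightens each constraint by the largest possible rounding error. For $m$ integer variables this margin is $\frac12m^{1/p}$ in the $\ell_p$-norm, and the approach fails if the tightened relaxation is empty. We study the price of the smaller margin $(\frac12-\delta)m^{1/p}$, for convex Lipschitz constraints which some mixed-integer point satisfies with that margin.

Let $p<\infty$ be fixed, and let $\frac12-\delta$ exceed $\frac12(p+1)^{-1/p}$ by a fixed amount. Then a randomized method finds a feasible point by solving $O(\sqrt m)\exp(O(\delta^2m))$ continuous convex problems in expectation, regardless of the ranges of the variables. Conversely, every randomized method needs $\frac12\exp(2\delta^2m)-1$ calls of a first-order oracle, even for binary variables.

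For $p=\infty$ this quadratic law fails, since $\exp(\Omega(\delta^{3/2}m))$ calls can be necessary. For small $\delta$ it survives, up to logarithms in the exponent, if the Lipschitz constant is spread evenly over the variables. The exact exponent for $p=\infty$ remains open.

**Keywords** Rounding · granularity · inner parallel set · information complexity · error bound

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60 · 68W20

## 1 Introduction

We consider mixed-integer convex problems

$$MIP_h:\quad \min_{(x,y)\in\mathbb R^n\times h\mathbb Z^m} f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0,\ i\in I,\quad (x,y)\in D$$

with mesh size $h>0$ and a finite index set $I$. Here $D=X\times[y^\ell,y^u]$, the set $X\subseteq\mathbb R^n$ is closed and convex, and the entries of $y^\ell,y^u$ lie in $h\mathbb Z\cup\{\pm\infty\}$. The feasible set is denoted by $M_h$ and the optimal value by $v_h$.

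The functions $f$ and $g_i$ are convex on $D$. For some $p\in[1,\infty]$ they satisfy

$$|g_i(x,y)-g_i(x,y')|\le L_i\|y-y'\|_p,\qquad |f(x,y)-f(x,y')|\le L_f\|y-y'\|_p \tag{1.1}$$

on $D$. For a *margin* $r\ge0$ we put

$$T_r:=\{(x,y)\in D\mid g_i(x,y)+L_ir\le0,\ i\in I\}.$$

Rounding $y$ to a nearest mesh point moves it by at most $r^*:=\frac h2m^{1/p}$. Hence each point of $T_{r^*}$ rounds to a feasible point. This is the feasible rounding approach (FRA), formulated in [10] for $p=\infty$. Problems for which it yields a feasible point in this way are called granular in [11]. The treatment of empty inner parallel sets is left open at the end of [10].

We ask what it costs to work with

$$r=(\tfrac12-\delta)\,h\,m^{1/p},\qquad 0<\delta<\tfrac12, \tag{1.2}$$

under the following assumption.

**Assumption 1.1** The set $T_r$ contains a point of $\mathbb R^n\times h\mathbb Z^m$.

**Example 1.2** Let $n=0$, $h=1$, $D=\mathbb R^m$ and $g(y)=\|y-c\|_p-r$. Then $T_{r^*}$ is empty and $T_r=\{c\}$. For integer $c$, Assumption 1.1 holds. For $c=(\frac12,\dots,\frac12)$ the problem is infeasible. So below $r^*$ it is not enough to assume $T_r\ne\emptyset$. □

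Put $\rho_p:=\frac12(p+1)^{-1/p}$, so that $\rho_1=1/4$ and $\rho_2=1/\sqrt{12}$. Our results are summarized below. Upper bounds count continuous convex problems under Assumption 1.1 and are independent of the box $[y^\ell,y^u]$. Lower bounds count oracle calls. Polynomial factors in $m$ are omitted.

| Setting | Upper bound | Lower bound |
|---|---|---|
| fixed $p<\infty$, and $\frac12-\delta\ge\rho_p+\varepsilon_0$ for fixed $\varepsilon_0>0$ | $e^{O(\delta^2m)}$ | $e^{2\delta^2m}$ |
| $p=\infty$, small $\delta$, Assumption 5.2 with fixed $\gamma$ | $e^{O(\delta^2\log^2(1/\delta)m)}$ | $e^{2\delta^2m}$ |
| $p=\infty$, $\delta\le1/4$ | not determined here | $e^{\delta^{3/2}m/24}$ |

In the purely integer, bounded case the first row holds for oracle calls and arithmetic operations alike. For example, the Euclidean margin $\sqrt m/2$ can be lowered by $t$ in polynomial time if and only if $t=O(\sqrt{\log m})$.

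The closest earlier work is by Brakensiek and Guruswami [3]. For linear problems with binary variables and $p=\infty$, their random walk finds a feasible point under Assumption 1.1 in time $(1+2\delta)^m$, up to a polynomial factor. Its exponent is linear in $\delta$. Ours is quadratic and covers unbounded integer variables, but it needs $p<\infty$ or Assumption 5.2. Theorem 5.1 shows that some such restriction is necessary in the oracle model.

General algorithms such as that of Reis and Rothvoss [13] need no margin and run in time $(\log m)^{O(m)}$. The approximate algorithms in [5, 6] run in time $2^{O(m)}$ and relax the problem by dilation or by mesh refinement. The information complexity at high accuracy is $2^m$ up to polynomial factors [1, 2]. None of these bounds becomes subexponential as $\delta\to0$. The cube test of [4] is an independent counterpart of the FRA. For polynomially many linear constraints, randomized rounding [12] needs much smaller Euclidean margins than (1.2), so our results are aimed at nonlinear constraints.

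Two of our ideas are borrowed. A random sign vector is correlated with an unknown binary vector with probability $e^{-O(\delta^2m)}$, and this is known to be best possible in black-box models (see [14]). The splitting into blocks in Lemma 2.3 follows Montgomery-Smith [8]. The new difficulty is that the unknown integer point may be arbitrarily far away, with coordinates on many different scales.

Section 2 contains the method and Section 3 the resulting error and running time bounds. Section 4 proves the matching lower bound. Section 5 treats $p=\infty$, and Section 6 lists what remains open.

## 2 The main construction

After scaling we may assume $h=1$ in all proofs. Let $\check y$ denote a componentwise nearest integer point to $y$.

**Lemma 2.1** *If $(x,y)\in T_r$ and $\|y-\check y\|_p\le r$, then $(x,\check y)\in M_h$ and $f(x,\check y)\le f(x,y)+L_fr$.*

*Proof* Rounding preserves the box, since its finite bounds are integers. The remaining assertions follow from (1.1). □

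We therefore look for points of $T_r$ whose rounding error is below the worst case. Throughout this section $N\subseteq\mathbb R^n\times\mathbb R^m$ is a closed convex set that contains an unknown point $(x^*,z)$ with $z\in\mathbb Z^m$.

An *auxiliary problem* asks for a point $(x,y)\in N$ with $y$ in a given box and $\psi(y)\ge c$, or for the answer that none exists. Here $\psi$ is an explicit concave piecewise linear function, so the problem is continuous and convex. We suppress the $x$-part in the notation. It takes part in all convex combinations.

Progress is measured by

$$\omega(a):=\tfrac12-\operatorname{dist}(a,\mathbb Z),\qquad \Omega(y):=\sum_{i=1}^m\omega(y_i).$$

Thus $\omega(a)$ is the distance from $a$ to $\frac12+\mathbb Z$.

**Lemma 2.2** *Let $a\in\mathbb R$, $b\neq0$, $\beta=\min\{|b|,1\}$, and let $\tau$ be uniform on $[0,1]$. Then for all $\eta\geq 0$*

$$\mathbb P(\omega(a+\tau b)\le\eta)\le4\eta/\beta\qquad\text{and}\qquad\mathbb E\,\omega(a+\tau b)\ge\beta/8 .$$

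*Proof* The set $\{\omega\le\eta\}$ has measure at most $2\eta$ in any interval of length one. So the probability is at most $2\eta\lceil|b|\rceil/|b|\le4\eta/\beta$. The expectation is then at least $\int_0^{\beta/4}(1-4\eta/\beta)\,d\eta=\beta/8$. □

Fix any $y^0\in N$ and put

$$J_0:=\{i\mid\omega(y^0_i)\le1/4\}.$$

Then $|z_i-y^0_i|\ge1/4$ for $i\in J_0$. For $J\subseteq J_0$, $\sigma\in\{\pm1\}^J$, $s\in\mathbb N$ and $R>0$ we use the auxiliary problem

$$Q(J,\sigma):\quad\text{find } y\in N\text{ with}\quad\sum_{i\in J}\min\{\sigma_i(y_i-y^0_i),R\}\ge\frac{\sqrt{s|J|}}{14}.$$

The truncation at $R$ prevents a few very large coordinates from satisfying the inequality on their own.

**Lemma 2.3** *Let $|J|\ge2s$ and $R\ge\sqrt{|J|/s}$, and let $\sigma$ be uniformly random. With probability at least $22^{-s}$, the problem $Q(J,\sigma)$ has a solution on the segment $[y^0,z]$.*

*Proof* Put $u=z-y^0$. Let $S\subseteq J$ index $s$ largest values $|u_i|$, $i\in J$, and let $a=\min_{i\in S}|u_i|$. With probability $2^{-s}$ we have $\sigma_iu_i>0$ for all $i\in S$. We condition on this event.

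*Case $a\ge R$.* Take $y=y^0+(R/a)u$. The indices in $S$ contribute $sR\ge\sqrt{s|J|}$. The other terms are not truncated, so their sum is symmetrically distributed and is nonnegative with probability at least $1/2$. The total probability is at least $2^{-s-1}\geq 22^{-s}$.

*Case $a<R$.* Take $y=z$. The indices in $S$ contribute a nonnegative amount, and the other terms are not truncated. Split $J\setminus S$ into $s$ blocks, each of size at least $\lfloor|J|/s\rfloor-1\ge|J|/(3s)$.

The sum $Z=\sum\sigma_iu_i$ over one block is symmetric, has variance $V\ge|J|/(48s)$, and satisfies $\mathbb EZ^4\le3V^2$. The Paley–Zygmund inequality gives $\mathbb P(Z^2\ge V/4)\ge3/16$, and hence $\mathbb P(Z\ge\sqrt V/2)\ge3/32$.

The blocks are independent. So, with total probability at least $(3/64)^s\ge22^{-s}$, the sum is at least

$$\frac s2\sqrt{\frac{|J|}{48s}}\ge\frac{\sqrt{s|J|}}{14}.\qquad\square$$

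To *probe* $J$ means to draw $\sigma$ until $Q(J,\sigma)$ is solvable, and to return $v=y-y^0$ for a solution $y$. This takes at most $22^s$ auxiliary problems in expectation. We shall only use that $y^0+v\in N$ and

$$\sum_{i\in J}\min\{|v_i|,R\}\ge\sqrt{s|J|}/15. \tag{2.1}$$

The slack in the constant will allow for inexact solutions.

The vector $v$ need not resemble $z-y^0$. If it moves many coordinates, it is useful by itself. Otherwise it moves a few coordinates far. A small multiple of $v$ then suffices for these coordinates, and we may probe again without them.

**FRA-PAR (feasible rounding approach by probe-average-round).** For an integer $1\le s\le m/4$ put

$$R=\sqrt{m/s},\qquad k=\lceil R\rceil,\qquad A=\sqrt{sm}/22.$$

1. Compute $y^0\in N$. If $\Omega(y^0)\ge A/32$, round $y^0$ and stop. Otherwise put $J=J_0$.
2. For $j=1,\dots,k$, probe $J$ to obtain $v^j$.
   - If $\sum_{i\in J}\min\{|v^j_i|,1\}\ge A/2$, put $w_j=1$, set all other weights to zero, and go to Step 3.
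   - Otherwise remove $I_j=\{i\in J\mid|v^j_i|>1\}$ from $J$.

   If the loop is completed, put $w_1=\dots=w_k=1/k$.
3. Draw independent uniform $\tau_j\in[0,1]$ until $y=y^0+\sum_j\tau_jw_jv^j$ satisfies $\Omega(y)\ge A/32$. Round $y$.

**Proposition 2.4** *FRA-PAR finds $y\in N$ with $\Omega(y)\ge\sqrt{sm}/704$. In expectation it solves at most $1+2\sqrt m\,22^s$ auxiliary problems and makes at most $352\sqrt m$ draws in Step 3.*

*Proof* We first check that Lemma 2.3 applies in each round. If Step 1 does not stop, fewer than $A/8\le m/4$ indices lie outside $J_0$. Each removed set has $|I_j|<A/2$. Since $k\le2R$, fewer than $RA=m/22$ indices are removed in total. Hence $|J|\ge m/2\ge2s$ throughout, and (2.1) yields

$$\sum_{i\in J}\min\{|v^j_i|,R\}\ge A. \tag{2.2}$$

The weights sum to one, so the point in Step 3 lies in $N$. We claim that $\mathbb E\,\Omega(y)\ge A/16$.

If the loop is left early, this is immediate from Lemma 2.2. Otherwise, in round $j$ the indices in $J\setminus I_j$ contribute less than $A/2$ to (2.2), so that

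$$\sum_{i\in I_j}\min\{|v^j_i|,R\}\ge A/2 .$$

For $i\in I_j$, condition on all random numbers except $\tau_j$. Lemma 2.2 holds for every offset, so with $k\ge R$ it gives

$$\mathbb E\,\omega(y_i)\ge\tfrac18\min\{|v^j_i|/k,1\}\ge\frac{\min\{|v^j_i|,R\}}{8k}.$$

The $k$ sets $I_j$ are disjoint and $\omega\ge0$. Summation proves the claim.

As $\Omega\le m/2$, each draw succeeds with probability at least $(A/32)/(m/2)\ge1/(352\sqrt m)$. Finally, there are at most $k\le2\sqrt m$ probes. □

Proposition 2.4 handles small $\delta$. For $\delta$ of constant size we can afford an enumeration. The number $\rho_p^p$ is the mean of $\operatorname{dist}(\cdot,\mathbb Z)^p$ over a period, which explains its appearance.

**Proposition 2.5** *Let $p<\infty$, $\varepsilon_0>0$ and $\rho_p+\varepsilon_0\le\rho\le1/2$. There is $C_0=C_0(p,\varepsilon_0)$ such that a point $y\in N$ with $\|y-\check y\|_p\le\rho m^{1/p}$ can be found by solving at most $C_0^m$ auxiliary problems and making at most $C_0^m$ random draws in expectation.*

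*Proof* Put $\theta=(\rho_p+\varepsilon_0)^p-\rho_p^p$, $q=\lceil4/\theta\rceil$ and $R_j=q^{2j}$. Compute $y^0\in N$.

A *guess* consists of a number $j\in\{0,\dots,q-1\}$ and, for each index $i$, one of the following conditions:

- (a) $y_i=\zeta_i$ for a specified integer $\zeta_i$ with $|\zeta_i-y^0_i|\le R_j$;
- (b) $y_i-y^0_i\ge R_{j+1}$;
- (c) $y_i-y^0_i\le-R_{j+1}$;
- (d) no condition.

We admit only guesses that use (d) for at most $m/q$ indices. There are at most $q(2q^{2q}+4)^m$ guesses, and each defines an auxiliary problem.

At least one of them is solvable. Indeed, for some $j$ at most $m/q$ of the numbers $|z_i-y^0_i|$ lie in $(R_j,R_{j+1}]$, and then $z$ solves the corresponding guess.

Let $y^1$ solve any admissible guess, let $\tau$ be uniform on $[0,1]$, and put

$$y=y^1+\frac{\tau}{qR_j}(y^0-y^1)\in N .$$

In case (a) we have $\operatorname{dist}(y_i,\mathbb Z)\le1/q$. In cases (b) and (c), $y_i$ is uniform on an interval of length at least $q$, so that $\mathbb E\operatorname{dist}(y_i,\mathbb Z)^p\le(1+1/q)\rho_p^p$. The indices of type (d) contribute at most $m/q$ in total. Hence

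$$\mathbb E\|y-\check y\|_p^p\le m(\rho_p^p+2/q)\le m(\rho^p-\theta/2).$$

By Markov's inequality each draw succeeds with probability at least $\theta/2$. □

We can now state the main result.

**Theorem 2.6** *For $1\le p<\infty$ and $\varepsilon_0>0$ there is a constant $C=C(p,\varepsilon_0)$ with the following property. Let $0<\delta\le\frac12-\rho_p-\varepsilon_0$, let $r$ be given by (1.2), and let Assumption 1.1 hold. Then a point of $M_h$ can be computed by a randomized method which solves, in expectation, at most*

$$C\sqrt m\,\exp(C\delta^2m)$$

*auxiliary problems over $T_r$. More generally, the same effort yields a point $(x,y)\in N$ with $\|y-\check y\|_p\le r$ in any closed convex set $N$ that meets $\mathbb R^n\times h\mathbb Z^m$.*

*Proof* By Lemma 2.1 it suffices to prove the last assertion.

Suppose first that $m\ge8$ and $(704p\delta)^2\le1/8$. Then $s=\lceil(704p\delta)^2m\rceil$ is at most $m/4$, and Proposition 2.4 gives $y\in N$ with $\Omega(y)\ge p\delta m$. All rounding errors are at most $1/2$, so Bernoulli's inequality yields

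$$\|y-\check y\|_p^p\le2^{1-p}\Big(\frac m2-\Omega(y)\Big)\le2^{-p}m(1-2p\delta)\le(\tfrac12-\delta)^pm .$$

The number of auxiliary problems has the stated form because $s\le(704p)^2\delta^2m+1$.

Otherwise $m<8$, or $\delta$ is bounded below by a constant depending only on $p$. In both cases Proposition 2.5 applies with $\rho=\frac12-\delta$, and $C_0^m\le C\exp(C\delta^2m)$ for a suitable $C$. □

## 3 Error bounds and running time

Let $v_{h,r}$ be the infimum of $f$ over $T_r\cap(\mathbb R^n\times h\mathbb Z^m)$.

**Theorem 3.1** *In addition to the assumptions of Theorem 2.6, let bounds $\underline f\le f\le\overline f$ on $D$ be known. Let $0<\varepsilon<\overline f-\underline f$ and $0<\beta<1$, and put $B=\lceil\log_2((\overline f-\underline f)/\varepsilon)\rceil+1$. With probability at least $1-\beta$ one can compute $(x,\check y)\in M_h$ with*

$$f(x,\check y)\le v_{h,r}+L_f\,r+\varepsilon .$$

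*The number of auxiliary problems is $O(B\log(B/\beta))$ times the bound in Theorem 2.6.*

*Proof* For a level $\nu$, apply the last assertion of Theorem 2.6 to $N=T_r\cap\{f\le\nu\}$. Abort the run after twice the bound on its expected effort, and make up to $\lceil\log_2(B/\beta)\rceil$ attempts. Whenever $N$ contains a mixed-integer point, in particular for $\nu>v_{h,r}$ and for $\nu=\overline f$, this fails with probability at most $\beta/B$.

Run this test for $\nu=\overline f$ and then bisect $[\underline f,\overline f]$. A success lowers the upper end and a failure raises the lower end. After $B$ tests the interval has length at most $\varepsilon$. With probability at least $1-\beta$ its lower end is at most $v_{h,r}$, and we hold a point found at its upper end. Lemma 2.1 completes the proof. □

If only the constraint $(x,y)\in D$ is present, then $v_{h,r}=v_h$ for all $r$. In this case Theorem 3.1 replaces the error bound $L_fr^*$ of plain rounding by $L_fr+\varepsilon$.

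To compare upper and lower bounds we fix the following model.

**The oracle problem.** Let $n=0$ and $h=1$, and let $D$ be a box with side lengths at most $U$, where $U\geq2$. There is one convex constraint function $g$, with Lipschitz constant one in the $\ell_p$-norm. An oracle returns the value and a subgradient of $g$ at any real point of $D$. Under Assumption 1.1, find an integer point of $D$ with $g\le0$.

**Corollary 3.2** *For $p$, $\varepsilon_0$ and $\delta$ as in Theorem 2.6, the oracle problem can be solved with an expected number of*

$$\operatorname{poly}(m,\log U)\,\exp(C\delta^2m)$$

*oracle calls and real arithmetic operations, where the constants depend only on $p$ and $\varepsilon_0$.*

*Proof* Put $\varepsilon=\varepsilon_0/(100m)\le1/400$. For each auxiliary problem, minimize the convex function $\max\{g+r,\ c-\psi\}$ over the relevant box to accuracy $\varepsilon$, and accept the result if its value is at most $2\varepsilon$. The second term is omitted if there is no $\psi$. The ellipsoid method does this with $\operatorname{poly}(m,\log U)$ calls and operations [9].

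The starting point satisfies $g(y^0)+r\le\varepsilon$, and so does the whole segment $[y^0,z]$. Hence the successful signs of Lemma 2.3 and the successful guess of Proposition 2.5 lead to acceptance.

Each accepted probe satisfies (2.1), since $2\varepsilon\le\sqrt2\,(\frac1{14}-\frac1{15})$. All accepted points, and thus their convex combinations, satisfy $g+r\le2\varepsilon$.

Now run the method with $\delta'=\delta+2\varepsilon$ and $\varepsilon_0/2$. The rounding error is then at most $r-2\varepsilon$, so the rounded point is feasible. Moreover, $\delta'^2m\le2\delta^2m+1$. □

## 4 Lower bounds

We hide a binary point among many cuts. Hard instances built on the vertices of the unit cube are standard in this area (cf. [1]). What has to be controlled here is the margin.

**Lemma 4.1** *Let $z$ be a random point of $\{0,1\}^m$. Suppose that for each $w\in\{0,1\}^m$ there is a vector $a_w$ of dual norm at most one with*

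$$\mathbb P\big(a_w^\top(z-w)\ge-r\big)\le\pi .$$

*Then every randomized method that solves the oracle problem on $D=[0,1]^m$ with probability at least $1/2$ needs at least $1/(2\pi)-1$ calls in the worst case. The hard functions are maxima of a constant and of affine functions with gradients among the $a_w$.*

*Proof* Choose $\eta>0$ so small that $a_w^\top(z-w)<-r$ implies $a_w^\top(z-w)\le-r-\eta$ for all binary $z$ and $w$. Put $\ell_w(y)=a_w^\top(y-w)+\eta$, and define

$$W_z=\{w\mid\ell_w(z)\le-r\},\qquad g_z=\max\{-r,\ \ell_w\ (w\in W_z)\}.$$

The function $g_z$ is convex with Lipschitz constant one. Since $g_z(z)=-r$, it satisfies Assumption 1.1. For each fixed $w$ we have $\mathbb P(w\notin W_z)\le\pi$.

Let the oracle return the gradient of the first maximizing piece in a fixed order. Consider a method with at most $Q$ calls and fix its random choices. Run it on the function $g^0=\max\{-r,\ \ell_w\ (w\in\{0,1\}^m)\}$, stopping it if it attempts more than $Q$ calls.

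The answers involve at most $Q$ pieces $\ell_w$, and the output designates at most one more vertex $\bar w$. With probability at least $1-(Q+1)\pi$ all these vertices belong to $W_z$. In that case the run on $g_z$ is identical, and $g_z(\bar w)\ge\ell_{\bar w}(\bar w)=\eta>0$.

Averaging over the random choices bounds the success probability by $(Q+1)\pi$. □

**Theorem 4.2** *For all $p\in[1,\infty]$ and $0<\delta<1/2$, solving the oracle problem with probability at least $1/2$ requires at least $\frac12\exp(2\delta^2m)-1$ calls, even for $D=[0,1]^m$.*

*Proof* Let $z$ be uniform, let $e$ be the all-ones vector, and put $a_w=m^{1/p-1}(2w-e)$. This vector has dual norm one, and $a_w^\top(z-w)=-m^{1/p-1}\|z-w\|_1$. The event in Lemma 4.1 is therefore $\|z-w\|_1\le(\frac12-\delta)m$. By Hoeffding's inequality [7] it has probability at most $\exp(-2\delta^2m)$. □

The integer minimum of $g_z$ is $-r$. So the same lower bound holds for minimizing a convex function with Lipschitz constant one over $\{0,1\}^m$ up to the additive error $r$. In this sense the error bound in Theorem 3.1 is also optimal for its effort.

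**Corollary 4.3** *Let $p=2$ and $r=\sqrt m/2-t$, where $0<t\le(\frac12-\frac1{\sqrt{12}}-\varepsilon_0)\sqrt m$ for a fixed $\varepsilon_0>0$. The complexity of the oracle problem lies between*

$$\tfrac12e^{2t^2}-1\qquad\text{and}\qquad\operatorname{poly}(m,\log U)\,e^{Ct^2}.$$

*It is polynomial in $m$ and $\log U$ if and only if $t=O(\sqrt{\log m})$.*

*Proof* Put $\delta=t/\sqrt m$ in Corollary 3.2 and Theorem 4.2. □

## 5 The cube

We now take $p=\infty$ and $r=(\frac12-\delta)h$. One might expect the exponent $\delta^2m$ again. It turns out to be too small.

**Theorem 5.1** *Let $p=\infty$ and $0<\delta\le1/4$. For every integer $b$ with $2\le b\le\min\{m,\delta^{-1/2}\}$, solving the oracle problem on $[0,1]^m$ with probability at least $1/2$ requires at least*

$$\tfrac12\exp(b\,\delta^2m/12)-1$$

*calls. In particular, $\frac12\exp(\delta^{3/2}m/24)-1$ calls are required.*

*Proof* Form $\lfloor m/b\rfloor$ blocks of $b$ coordinates, and set the remaining coordinates of $z$ to zero. Independently in each block let $z_j=1$ for $j\le K$ and $z_j=0$ for $j>K$, where

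$$\mathbb P(K=j)=\delta\quad(1\le j\le b-1),\qquad\mathbb P(K=0)=\mathbb P(K=b)=\frac{1-(b-1)\delta}2 .$$

Fix $w\in\{0,1\}^m$. Either at least half of its blocks are constant or at least half are nonconstant. Select the blocks of such a majority type. Their number is $m'\ge m/(4b)$. For each selected block we define a vector $a$ supported on it with $\|a\|_1=1$, and we let $a_w$ be the average of these vectors.

*Constant blocks.* Take $a=e_b$ if the block of $w$ consists of ones, and $a=-e_1$ if it consists of zeros. Then $a^\top(z-w)=\xi-1$, where $\xi$ is the indicator of $K=b$ or of $K=0$, respectively.

The event in Lemma 4.1 requires the average of the $\xi$ to be at least $\frac12+\delta$. This exceeds its mean by $(b+1)\delta/2$. By Hoeffding's inequality the probability is at most $\exp(-(b+1)^2\delta^2m'/2)$.

*Nonconstant blocks.* Choose $j$ with $w_j\ne w_{j+1}$ and take $a=\frac12(w_j-w_{j+1})(e_j-e_{j+1})$. With the indicator $\xi$ of $K=j$ we have $z_j-z_{j+1}=\xi$, and hence $a^\top(z-w)\le(\xi-1)/2$.

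The event now requires the average of the $\xi$ to be at least $2\delta$, which is twice its mean. By Chernoff's bound the probability is at most $\exp(-\delta m'/3)$.

As $b^2\delta\le1$, both bounds are at most $\exp(-b^2\delta^2m'/3)\le\exp(-b\delta^2m/12)$, and Lemma 4.1 applies. For the last assertion take $b=\lfloor\delta^{-1/2}\rfloor\ge\delta^{-1/2}/2$. If this exceeds $m$, the assertion is trivial. □

For $b$ of order $\delta^{-1/2}$, each of these cuts involves only a fraction of about $\sqrt\delta$ of the variables. The next assumption limits such concentration.

**Assumption 5.2** Condition (1.1) holds with $p=\infty$, and for some $\gamma\in(0,1]$ we also have

$$|g_i(x,y)-g_i(x,y')|\le\frac{L_i}{\gamma m}\|y-y'\|_1\qquad\text{on }D,\quad i\in I.$$

The functions in Theorem 4.2 for $p=\infty$ satisfy it with $\gamma=1$. Those in Theorem 5.1 satisfy it with $\gamma=1/(4b)$, so a dependence on $\gamma$ in the next result is unavoidable.

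**Theorem 5.3** *Let Assumption 5.2 hold with $\gamma m\ge8$. Let $0<\kappa\le1/2$ and*

$$0<\delta\le\frac{2^{-18}\,\gamma\kappa}{\log_2(1/\kappa)\,\log_2(2/\gamma)},$$

*and let Assumption 1.1 hold for $r=(\frac12-\delta)h$. Then a point of $M_h$ can be computed by solving at most $1+m\,22^{\kappa^2m+1}$ auxiliary problems over $T_r$ in expectation.*

For fixed $\gamma$ and small $\delta$ one may take $\kappa=O(\delta\log(1/\delta))$. This gives the second row of the table in Section 1.

*Proof* Call an index $i$ *exceptional* for $y$ if $\omega(y_i)\le2\delta$. It suffices to find $(x,y)\in T_r$ with at most $\gamma m/2$ exceptional indices. Indeed, clip the entries of $\check y-y$ at $\pm(\frac12-2\delta)$. The remainder has $\ell_1$-norm at most $\gamma m\delta$, so the two Lipschitz conditions give

$$g_i(x,\check y)\le g_i(x,y)+L_i(\tfrac12-2\delta)+L_i\delta\le0 .$$

*Probing.* Take $N=T_r$ and define $y^0$ and $J_0$ as in Section 2. Put

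$$\Lambda=\lfloor\log_2(30/\kappa^2)\rfloor+1,\qquad H=1+\ln(8/\gamma),\qquad\mu=\frac{\kappa}{60\Lambda H}\le\frac18 .$$

Start with $J=J_0$. While $|J|>\gamma m/8$, probe $J$ with $s=\lceil\kappa^2|J|\rceil$ and $R=1/\kappa$. Since $|J|\ge2$ and $\kappa\le1/2$, Lemma 2.3 applies.

By (2.1), the vector $v^j$ of round $j$ satisfies $\sum_{i\in J}\min\{|v^j_i|,R\}\ge\kappa|J|/15$. Terms smaller than $\kappa/30$ contribute at most half of this bound. The other terms fall into $\Lambda$ dyadic ranges $[\lambda,2\lambda)$. Hence there is $\lambda_j>0$ such that $I_j=\{i\in J\mid|v^j_i|\ge\lambda_j\}$ satisfies

$$2\lambda_j|I_j|\ge\frac{\kappa|J|}{30\Lambda}.$$

Give $v^j$ the weight $w_j=\mu/\lambda_j\le|I_j|/(H|J|)$ and remove $I_j$ from $J$.

There are at most $m$ rounds. In each round but the last, $|I_j|/|J|$ is at most the decrease of $\ln|J|$, and in the last round it is at most one. Therefore $\sum_jw_j\le1$.

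*Averaging.* Let $\tau_0$ be uniform on $[\frac12,1]$ and let the $\tau_j$ be uniform on $[0,1]$, all independent. Put

$$y=y^0+\tau_0d,\qquad d=\sum_j\tau_jw_jv^j .$$

Then $y\in N$. For $i\in I_j$ we have $|\tau_0w_jv^j_i|\ge\mu/2$. Applying Lemma 2.2 to $\tau_j$ shows that $i$ is exceptional with probability at most $16\delta/\mu$.

For $i\notin J_0$ we condition on $d$. If $|d_i|<1/8$, then $\omega(y_i)>1/8\geq2\delta$. Otherwise Lemma 2.2, applied to $\tau_0$, bounds the probability by $128\delta\le16\delta/\mu$.

At most $\gamma m/8$ indices remain in $J$. Moreover, $\Lambda\le8\log_2(1/\kappa)$ and $H\le4\log_2(2/\gamma)$, so the hypothesis gives $\delta\le\gamma\mu/128$. The expected number of exceptional indices is thus at most

$$\frac{\gamma m}8+\frac{16\delta m}\mu\le\frac{\gamma m}4 .$$

By Markov's inequality each draw succeeds with probability at least $1/2$. □

## 6 Conclusions

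For convex problems, feasible rounding extends below the granularity threshold, provided that some mixed-integer point satisfies the constraints with the reduced margin. For fixed $p<\infty$ and relative margins that exceed $\rho_p$ by a fixed amount, the price is $\exp(\Theta(\delta^2m))$ up to polynomial factors. Only continuous problems have to be solved, and their number does not depend on the ranges of the integer variables. The constants in our upper bounds are large, and we make no claim about practical performance.

The case $p=\infty$ is settled only in part. Without Assumption 5.2, a gap remains for binary variables between our lower exponent $\delta^{3/2}m$ for oracle calls and the upper exponent of order $\delta m$ that [3] gives for linear problems. For unbounded integer variables we prove no upper bound in that case. We also give no running time bound for relative margins at or below $\rho_p$.
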